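# How Many Categories Can Generalized Ordinal Patterns Resolve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized ordinal patterns record the order and the ties within a short window of a categorical time series. We ask when their distribution determines the distribution of the categories themselves. For independent observations the answer is exact. Patterns of length $n\ge3$ determine almost every distribution on $m$ ordered categories if and only if $m<D_n$, where $D_n\sim 2^{n+1}/n$ counts Lyndon compositions. In this range the category probabilities are rational functions of the pattern probabilities. For Markov chains with any number of components, the required length is $(2+o(1))\log m/\log\log m$. Hence, for large $m$, a typical Markov chain is determined by shorter patterns than a typical independent sequence. For the six flood categories used in hydrology, the i.i.d. model requires length exactly four.

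## 1. Introduction

In [20], Schnurr and Fischer extended ordinal pattern analysis to data with ties. Ordinal patterns had been introduced by Bandt and Pompe [3] to measure complexity, and were later used to measure dependence between time series [19]. Patterns with ties also appear in [22]. The motivating data in [20] are flood classes, where ties occur in most windows.

Let us recall the definition. The *generalized pattern* $\Psi(x_1,\dots,x_n)$ is obtained by replacing the smallest value in the vector by 1, the second smallest distinct value by 2, and so on. For instance, $\Psi(4,0,4,1)=(3,1,3,2)$. The set of patterns of length $n$ is denoted by $T_n$.

A guiding idea of [20] is that ties are informative, and we ask how far this goes. A single short pattern does not tell us which categories were observed. *Can the distribution of a series with $m$ categories nevertheless be recovered from the distribution of its patterns of length $n$, and how large may $m$ be?*

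One might expect that $n$ has to be about $m$, so that all categories fit into one window. In fact, $m$ may be exponentially large. With the Möbius function $\mu$, put

$$
D_n:=\sum_{k=1}^n\frac1k\sum_{e\mid k}\mu(e)\,(2^{k/e}-1).
$$

Our main result, Theorem 3.2, states that for $n\geq 3$ almost every i.i.d. sequence is determined by its patterns of length $n$ if and only if $m<D_n$. The shortest sufficient length is therefore $\log_2m+\log_2\log_2m+O(1)$.

| pattern length $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $D_n-1$ | 3 | 6 | 12 | 21 | 39 | 69 | 125 | 224 |

*Table 1: The largest number of categories that can be resolved in the i.i.d. model.*

Theorem 3.6 gives the asymptotic answer for multivariate Markov chains. Although these have more parameters, they need shorter patterns when $m$ is large.

The closest statistical work is by Weiß and Schnurr [23], who study generalized pattern distributions of discrete-valued processes and use them to test for serial dependence. We consider the inverse problem. For continuous marginals, Bandt and Shiha [4] reconstruct an ergodic process from its marginal distribution together with its patterns of all lengths.

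The closest algebraic work concerns iterated-sums signatures [8]. In dimension one these consist of quasisymmetric polynomials, as do the i.i.d. pattern probabilities. The untruncated signature determines a vector up to the insertion of zeros ([9, Theorem 3.15], see also [10]). The algebra of quasisymmetric functions has $D_n$ free generators of degree at most $n$ [17], so the failure for $m>D_n$ is a dimension count. Bellingeri and Penaguiao [5] study the dimensions of the associated varieties, and Améndola, Friz and Sturmfels [2] discuss dimension and identifiability for the analogous varieties of path signatures.

A dimension count can show at best that there are finitely many solutions. The main point here is that the solution is generically unique for every $m<D_n$, and that uniqueness fails on an open set for $m=D_n$. To the best of our knowledge, this is new also as a statement about quasisymmetric polynomials.

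Throughout, $\Delta_m$ is the closed simplex of probability vectors in $\mathbb R^m$, and "almost every" refers to Lebesgue measure on the parameter space. A property holds for *generic* $x\in\mathbb C^m$ if it holds outside the zero set of some non-zero polynomial.

Section 2 develops the algebraic tools. The identification theorems are proved in Section 3, first for independent observations and then for Markov chains. Section 4 specializes them to flood classes, and Section 5 concludes.

## 2. Methodology

In this section we write the pattern distribution as a product of $m$ factors in a nilpotent group, one for each category. We then study the hyperplanes tangent to the set of all such products. We fix $n\ge3$ and write $D=D_n$.

### 2.1 Pattern probabilities and identification

Let $X_1,X_2,\dots$ be i.i.d. on $\{1,\dots,m\}$ with probability vector $p$, and let $\nu_n(p)$ be the distribution of $\Psi(X_1,\dots,X_n)$. The number $m$ is regarded as known.

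**Definition 2.1.** A vector $p\in\Delta_m$ is *identified at length $n$* if $\nu_n(q)=\nu_n(p)$ with $q\in\Delta_m$ implies $q=p$.

For a composition $\alpha=(\alpha_1,\dots,\alpha_\ell)$ of weight $|\alpha|=\sum\alpha_i$, the monomial quasisymmetric polynomial is

$$
M_\alpha(x)=\sum_{1\le i_1<\dots<i_\ell\le m}x_{i_1}^{\alpha_1}\cdots x_{i_\ell}^{\alpha_\ell}.
$$

A pattern in which each entry $k$ occurs $\alpha_k$ times has probability $M_\alpha(p)$. A pattern also determines the patterns of its subvectors. Hence every $M_\alpha(p)$ with $|\alpha|\le n$ is a sum of entries of $\nu_n(p)$.

We will use the following standard fact twice.

**Lemma 2.2.** *Let $\varphi$ be a real-analytic map from a connected open subset of $\mathbb R^e$ to a manifold of dimension less than $e$. Then almost every point lies on a curve along which $\varphi$ is constant.*

*Proof.* The Jacobian attains its maximal rank, which is less than $e$, on an open set of full measure. Apply the constant rank theorem there. ∎

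### 2.2 Pattern distributions as products in a group

Let $\mathcal A$ be the complex algebra of polynomials in non-commuting letters $a_1,\dots,a_n$, where $a_k$ has weight $k$ and words of weight greater than $n$ are set to zero. Put

$$
g(u):=1+\sum_{k=1}^n u^ka_k,\qquad h_j=h_j(x):=g(x_1)\cdots g(x_j),\qquad h_0:=1.
$$

The coefficient of $a_{\alpha_1}\cdots a_{\alpha_\ell}$ in $h_m(x)$ is $M_\alpha(x)$. In particular, the coefficient of $a_1$ is $x_1+\dots+x_m$. For $p,q\in\Delta_m$ we obtain

$$
\nu_n(p)=\nu_n(q)\iff h_m(p)=h_m(q). \tag{1}
$$

Write $\log g(u)=\sum_k u^kz_k$. The element $z_k$ has weight $k$ and equals $a_k$ plus a polynomial in $a_1,\dots,a_{k-1}$. Thus $a_k\mapsto z_k$ defines a weight-preserving automorphism of $\mathcal A$.

The Lie algebra $L$ generated by $z_1,\dots,z_n$ is therefore a free Lie algebra truncated at weight $n$. It has a basis indexed by the Lyndon compositions of weight at most $n$, so $\dim L=D$ (see [18] and [12, Chapter 6]). The set $G=\exp L$ is a connected algebraic group of dimension $D$ which contains every $g(u)$. Conjugation by elements of $G$ preserves $L$ and acts trivially on $L/[L,L]$.

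Next, consider

$$
\xi(u):=g'(u)g(u)^{-1}=\sum_{k=1}^n u^{k-1}\xi_k\in L,
$$

where $\xi_k$ has weight $k$. The $z_k$ and $\xi_k$ are versions of the non-commutative power sums of [11]. We have

$$
\xi_1=a_1,\qquad \xi_2=2a_2-a_1^2,\qquad \xi_k\equiv kz_k \pmod{[L,L]},
$$

the last by the formula for the derivative of the exponential. Hence $\xi_1,\dots,\xi_n$ form a basis of $L/[L,L]$ and generate $L$.

The element $\xi_n$ is central, since it has weight $n$. The commutator $[\xi_1,\xi_{n-1}]$ contains the word $a_1a_{n-1}$ with coefficient $n-1$. It is thus a non-zero element of $[L,L]$, and so

$$
[\xi_1,\xi_{n-1}]\notin\mathbb C\xi_n. \tag{2}
$$

Finally, the partial derivatives of $h_m$ are

$$
\frac{\partial h_m}{\partial x_j}=v_j(x)\,h_m,\qquad v_j(x):=h_{j-1}\,\xi(x_j)\,h_{j-1}^{-1}\in L. \tag{3}
$$

**Proposition 2.3.** *If $m<D$, then $v_1(x),\dots,v_m(x),\xi_n$ are linearly independent for generic $x\in\mathbb C^m$.*

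*Proof.* We use the usual argument for groups generated by an irreducible set [15, §7.5]. Let $\bar G=G/\exp(\mathbb C\xi_n)$, and let $\bar V_j$ be the Zariski closure of the image of $h_j$ in $\bar G$. These varieties are irreducible and $\dim\bar V_j\le j$. They increase with $j$, because $g(0)=1$.

Suppose that $\bar V_j=\bar V_{j+1}$. Then $\bar V_j$ is stable under right multiplication by every $g(u)$. It is therefore a closed submonoid of $\bar G$, and hence a subgroup. Its Lie algebra contains the image of every $\xi(u)$, so $\bar V_j=\bar G$.

It follows that $\dim\bar V_m=m$ for $m\le D-1$. In characteristic zero this dimension is the generic rank of the differential, and (3) gives the claim. ∎

### 2.3 Tangent hyperplanes

Studying uniqueness through tangent hyperplanes is a classical idea for secant varieties, that is, for sums of points (cf. [7]). For our products, the condition of tangency turns out to be a triangular system of equations. We show that this system is irreducible and that the sum $x_1+\dots+x_m$ separates its solutions.

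Consider the affine space of linear forms

$$
\Lambda:=\{\lambda\in L^*:\lambda(\xi_n)=1\},
$$

and define

$$
F_j(u):=\lambda\big(h_{j-1}\xi(u)h_{j-1}^{-1}\big)=\sum_{k=1}^n c_{j,k}\,u^{k-1}.
$$

Comparing weights shows that $c_{j,k}$ is a polynomial in $x_1,\dots,x_{j-1}$ of total degree at most $n-k$. Its coefficients have the form $\lambda(w)$ with $w\in L$. In particular,

$$
c_{j,n}=1,\qquad c_{j,n-1}=\lambda(\xi_{n-1})+(x_1+\dots+x_{j-1})\,\lambda([\xi_1,\xi_{n-1}]). \tag{4}
$$

So $F_j$ is monic of degree $n-1\geq2$, and $F_j(x_j)=\lambda(v_j(x))$. Put

$$
W_j:=\{(\lambda,x)\in\Lambda\times\mathbb C^j:F_1(x_1)=\dots=F_j(x_j)=0\}.
$$

Let $R_0$ be the ring of polynomial functions on $\Lambda$, and let $R_j:=R_{j-1}[x_j]/(F_j(x_j))$. Since $F_j$ is monic, $R_j$ contains $R_{j-1}$ and is a free module over it.

**Proposition 2.4.** *Every $R_j$ is an integral domain, and $F_{j+1}$ is irreducible over its field of fractions $K_j$. In particular, $W_j$ is an irreducible variety with coordinate ring $R_j$.*

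*Proof.* If $R_j$ is a domain and $F_{j+1}$ is irreducible over $K_j$, then $R_{j+1}$ embeds in the field $K_j[u]/(F_{j+1})$. It therefore suffices to prove irreducibility, assuming that $R_j$ is a domain. For $j=0$ this is clear, because $\lambda(\xi_1),\dots,\lambda(\xi_{n-1})$ belong to a coordinate system of $\Lambda$.

Let $j\ge1$, and suppose that $F_{j+1}$ is a product of two monic polynomials of positive degree over $K_j$. We will restrict this factorization to the part of $W_j$ lying over $x^*=(0,\dots,0,1)$. This part contains $\Gamma\times\{x^*\}$, where

$$
\Gamma:=\{\lambda\in\Lambda:\lambda(\xi(0))=\lambda(\xi(1))=0\}.
$$

To justify the restriction, let $\lambda_0\in\Gamma$ be the form which vanishes on $[L,L]$ and satisfies

$$
\lambda_0(\xi(u))=Q(u):=u(u-1)\cdots(u-n+2).
$$

For $\lambda=\lambda_0$ the equations of $W_j$ read $Q(x_1)=\dots=Q(x_j)=0$. Their Jacobian with respect to $x$ is invertible at $x^*$, so $(\lambda_0,x^*)$ is a smooth point of $W_j$. Its local ring is integrally closed, and hence contains the coefficients of both monic factors.

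We can therefore restrict the factors to $\Gamma\times\{x^*\}$. This gives a monic factorization of

$$
\lambda\big(g(1)\xi(u)g(1)^{-1}\big) \tag{5}
$$

over the field of rational functions on the affine space $\Gamma$. By Gauss's lemma, both factors are polynomials in $(\lambda,u)$. Since (5) has degree at most one in $\lambda$, one factor does not depend on $\lambda$. Let $c\in\mathbb C$ be a root of that factor.

Then (5) vanishes at $u=c$ for all $\lambda\in\Gamma$. The set $\Gamma$ spans the annihilator of $\{\xi(0),\xi(1)\}$, so there are $\beta_0,\beta_1\in\mathbb C$ with

$$
g(1)\xi(c)g(1)^{-1}=\beta_0\xi(0)+\beta_1\xi(1).
$$

Comparing the coefficients of $\xi_1,\xi_2,\xi_3$ modulo $[L,L]$ gives $\beta_0+\beta_1=1$ and $c=\beta_1=c^2$. Hence $c\in\{0,1\}$, and in both cases $g(1)$ commutes with $\xi(c)$. But the part of weight three of $[g(1),\xi(c)]$ is

$$
c[a_1,\xi_2]+[a_2,\xi_1]=(2c-1)[a_1,a_2]\ne0.
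$$

This is a contradiction. ∎

**Corollary 2.5.** *Let $m<D$ and $0\neq\delta\in R_m$. For generic $x\in\mathbb C^m$ there is a $\lambda$ with $(\lambda,x)\in W_m$ and $\delta(\lambda,x)\ne0$.*

*Proof.* By Proposition 2.3, the projection $W_m\to\mathbb C^m$ has Zariski dense image. By Proposition 2.4, the set $\{\delta\ne0\}$ is dense in $W_m$. Its projection is thus dense and constructible, and so contains a non-empty Zariski open set. ∎

The second ingredient compares how fast the solutions of the system grow with $\lambda$.

**Proposition 2.6.** *For every $m\ge1$ we have $K_m=K_0(x_1+\dots+x_m)$.*

*Proof.* For a rational function on $\Lambda$, let $\deg$ be the degree of the numerator minus that of the denominator, with $\deg0=-\infty$. Extend the valuation $-\deg$ to an algebraic closure $\bar K_0$. Then

$$
\deg(yz)=\deg y+\deg z,\qquad \deg(y+z)\le\max(\deg y,\deg z),
$$

with equality in the second relation if $\deg y\ne\deg z$. For $w\in L$ we have $\deg\lambda(w)\le1$, with equality if $w\notin\mathbb C\xi_n$.

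By Proposition 2.4, the $K_0$-embeddings of $K_m$ into $\bar K_0$ correspond bijectively to the solutions $(y_1,\dots,y_m)\in\bar K_0^m$ of the triangular system. Fix $y_1,\dots,y_{j-1}$, all of degree at most $r$, where $r\ge0$. We claim that the roots $u_1,\dots,u_{n-1}$ of the resulting polynomial $F_j$ satisfy

$$
\sum_{i=1}^{n-1}(\deg u_i-r)^+\le1. \tag{6}
$$

Indeed, suppose that exactly $e\ge1$ roots have degree greater than $r$. Their product is the only term of largest degree in the $e$-th elementary symmetric function of the roots. That function is $\pm c_{j,n-e}$, whose degree is at most $1+er$. This proves (6).

By induction, (6) with $r=j-1$ gives $\deg y_j\le j$ for every solution. Moreover, $\deg y_j=j\ge2$ forces $\deg y_{j-1}=j-1$, since otherwise (6) could be applied with some $r<j-1$.

Conversely, suppose that $\deg y_i=i$ for all $i<j$. By (2) and (4), the sum of the roots of $F_j$ has degree $j$. So some root has degree $j$, and by (6) there is only one such root.

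Consequently, exactly one solution has $\deg y_m=m$. Its coordinate sum has degree $m$, while the coordinate sum of every other solution has smaller degree. Thus some embedding of $K_0(x_1+\dots+x_m)$ has exactly one extension to $K_m$. In characteristic zero the number of extensions is the degree of the field extension, which is therefore one. ∎

## 3. Identification Theorems

We first determine the exact threshold for independent observations. We then turn to Markov chains, where a different method applies.

### 3.1 Independent observations

**Theorem 3.1.** *Let $n\ge3$ and $m<D_n$. For generic $x\in\mathbb C^m$, the only $y\in\mathbb C^m$ with $h_m(y)=h_m(x)$ is $y=x$. Hence the quasisymmetric polynomials of degree at most $n$ generate the field $\mathbb C(x_1,\dots,x_m)$.*

*Proof.* By Proposition 2.6, there are a non-zero $\delta\in R_0$ and polynomials $H_i$ such that

$$
\delta(\lambda)\,x_i=H_i(\lambda,\,x_1+\dots+x_m)\quad\text{on }W_m,\qquad i=1,\dots,m. \tag{7}
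$$

Let $V$ be the Zariski closure of $h_m(\mathbb C^m)$. It has dimension $m$ by Proposition 2.3. For generic $x$, the following three statements hold, the last one by Corollary 2.5:

- $h_m(x)$ is a smooth point of $V$;
- $v_1(x),\dots,v_m(x)$ are linearly independent;
- there is a $\lambda$ with $(\lambda,x)\in W_m$ and $\delta(\lambda)\ne0$.

By the first two statements and (3), the tangent space of $V$ at $h_m(x)$ is spanned by the vectors $v_j(x)h_m(x)$.

Now let $h_m(y)=h_m(x)$. The vectors $v_j(y)h_m(y)$ lie in the same tangent space, so each $v_j(y)$ is a linear combination of $v_1(x),\dots,v_m(x)$. Hence $\lambda(v_j(y))=0$ for all $j$, that is, $(\lambda,y)\in W_m$. Comparing coefficients of $a_1$ shows that $x$ and $y$ have the same sum, and (7) gives $y=x$.

The last assertion follows because a generically injective morphism in characteristic zero is birational onto the closure of its image. ∎

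We can now answer the question of the introduction.

**Theorem 3.2.** *Let $n\ge3$.*

*(a) If $m<D_n$, almost every $p\in\Delta_m$ is identified at length $n$. More precisely, there are real polynomials $A_0,\dots,A_m$ such that*

$$
A_0(\nu_n(p))\,p_i=A_i(\nu_n(p))\qquad\text{for all }p\in\Delta_m,\ 1\le i\le m, \tag{8}
$$

*and $A_0(\nu_n(p))\ne0$ for almost every $p$.*

*(b) If $m=D_n$, there is a non-empty open subset of $\Delta_m$ in which no point is identified at length $n$.*

*(c) If $m>D_n$, almost every $p\in\Delta_m$ shares its pattern distribution with uncountably many other probability vectors.*

*Proof.* (a) Write $M(x)=(M_\alpha(x))_{|\alpha|\le n}$. Theorem 3.1 yields polynomial identities $\tilde A_0(M(x))\,x_i=\tilde A_i(M(x))$ in which $\tilde A_0(M(x))$ is not identically zero. Taking real or imaginary parts, we may assume that the coefficients are real. Each $M_\alpha$ is homogeneous, so by passing to homogeneous components we may also assume that $\tilde A_0(M(x))$ is homogeneous.

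A non-zero homogeneous polynomial vanishes only on a null subset of $\Delta_m$. Since $M(p)$ is a linear function of $\nu_n(p)$, we obtain (8). Every $p$ with $A_0(\nu_n(p))\neq0$ is then identified.

(b) Let $G_{\mathbb R}$ be the group of real points of $G$, a manifold of dimension $D=m\geq4$. For $y\in(0,\infty)^{m-1}$ and $j\in\{1,2,3\}$, let $y^{(j)}$ be obtained from $y$ by inserting a zero at position $j$. Since $g(0)=1$,

$$
h_m(y^{(j)})=h_{m-1}(y). \tag{9}
$$

The $m$ vectors in (3) at the point $y^{(j)}$ are $v_1(y),\dots,v_{m-1}(y)$ and

$$
w_j:=h_{j-1}(y)\,\xi(0)\,h_{j-1}(y)^{-1}.
$$

We have $\lambda(w_j)=F_j(0)$. This is a non-zero element of $R_{j-1}\subset R_{m-1}$, because $F_j$ is irreducible of degree at least two.

Apply Proposition 2.3 and Corollary 2.5 with $m-1$ variables and $\delta=F_1(0)F_2(0)F_3(0)$. We obtain a positive $y$ such that the $v_i(y)$ are independent and some $\lambda$ annihilates all of them, but none of $w_1,w_2,w_3$. Therefore $h_m:\mathbb R^m\to G_{\mathbb R}$ is a local diffeomorphism at each of the three distinct points $y^{(j)}$.

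Choose small disjoint neighbourhoods of these points. By (9), the hyperplane $\{x_j=0\}$ in the $j$-th neighbourhood is mapped onto a hypersurface which, near $h_{m-1}(y)$, does not depend on $j$. The half $\{x_j>0\}$ is mapped onto one of its two local sides. Two of the three halves must be mapped onto the same side.

Hence there is a non-empty open set of positive vectors $x$, each of which has a positive partner $x'\ne x$ with $h_m(x')=h_m(x)$. The two vectors have the same sum. Dividing by this sum and using homogeneity and (1) proves (b).

(c) The simplex has dimension $m-1$. It is mapped by $h_m$ into the elements of $G_{\mathbb R}$ whose coefficient of $a_1$ is one, and these form a manifold of dimension $D-1$. Apply Lemma 2.2 and (1). ∎

**Remark 3.3.** (i) The words "almost every" cannot be dropped in (a). For $m=n=3$, the vectors $(2,6,3)/11$ and $(3,6,2)/11$ have the same pattern distribution. Both give $M_{(2,1)}=M_{(1,2)}=144/11^3$, and the remaining polynomials $M_{(3)}$ and $M_{(1,1,1)}$ are symmetric.

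(ii) Three classical treatments of ties are listed in [20]. In the i.i.d. model, discarding tied windows or breaking ties at random gives uniformly distributed permutations, which say nothing about $p$. Breaking ties by time gives the fundamental quasisymmetric polynomials as pattern probabilities [21]. These span the same space as the $M_\alpha$ with $|\alpha|=n$, so Theorem 3.2 also holds for this third rule.

The rational inverse provides an estimator. Let $\hat\nu_N$ be the vector of relative pattern frequencies in the sliding windows of $X_1,\dots,X_N$. Put $\Phi=(A_1,\dots,A_m)/A_0$, defined arbitrarily where $A_0=0$.

**Corollary 3.4.** *Let $n\geq3$, $m<D_n$ and $A_0(\nu_n(p))\ne0$. Then $\Phi(\hat\nu_N)\to p$ almost surely, and $\sqrt N(\Phi(\hat\nu_N)-p)$ converges in distribution to a centred normal vector.*

*Proof.* The vectors of pattern indicators are bounded, stationary and $(n-1)$-dependent. They satisfy the strong law of large numbers and the central limit theorem [13]. Since $\Phi$ is smooth near $\nu_n(p)$, the claims follow from (8), continuity and the delta method. ∎

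The threshold is unchanged for the discrete autoregressive model DAR(1) of [16]. In this stationary model, $X_k$ repeats $X_{k-1}$ with probability $\rho\in[0,1)$ and is otherwise a fresh draw from $p$.

**Corollary 3.5.** *Let $n\ge3$, and suppose that $p$ is not a point mass. DAR(1) processes with parameters $(\rho,p)$ and $(\rho',p')$ have the same pattern distribution of length $n$ if and only if $\rho=\rho'$ and $\nu_n(p)=\nu_n(p')$.*

*Proof.* We have $\mathbb P(X_1\ne X_2)=(1-\rho)\sum_ip_i(1-p_i)>0$ and

$$
\begin{aligned}
\mathbb P(X_1\ne X_2,\,X_2\ne X_3)+\mathbb P(X_1=X_3\ne X_2)&=(1-\rho)^2\sum_i\big(p_i(1-p_i)^2+p_i^2(1-p_i)\big)\\&=(1-\rho)\,\mathbb P(X_1\ne X_2).
\end{aligned}
$$

So the patterns of length three determine $\rho$.

Now condition on the times of the fresh draws. The pattern distribution of length $k$ equals $(1-\rho)^{k-1}\nu_k(p)$ plus a linear function of $\nu_1(p),\dots,\nu_{k-1}(p)$ whose coefficients depend only on $\rho$. Both implications follow by induction on $k\le n$. ∎

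### 3.2 Markov chains in a multivariate setting

Ordinal pattern dependence is computed from the joint patterns of several series. We therefore consider a stationary Markov chain $X_k=(X_k^1,\dots,X_k^d)$ on $E=\{1,\dots,m\}^d$, where $m\ge2$ and $d\ge1$. The map $\Psi$ is applied to each component series separately, so that $\Psi(X_1,\dots,X_n)\in T_n^d$.

Let $\mathcal P$ be the set of transition matrices on $E$ with positive entries. We call $P\in\mathcal P$ *identified at length $n$* if every stationary Markov chain on $E$ with the same distribution of $\Psi(X_1,\dots,X_n)$ has transition matrix $P$.

**Theorem 3.6.** *(a) If $k!\ge m$, almost every $P\in\mathcal P$ is identified at length $2k$.*

*(b) If $2^nn!\le m^2$, almost no $P\in\mathcal P$ is identified at length $n$.*

*Consequently, the smallest length at which almost every chain is identified is $(2+o(1))\log m/\log\log m$ as $m\to\infty$, uniformly in $d$.*

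The proof of (a) adapts the diagonalization method of Chang [6]. Related rank arguments give short identifying windows for generic hidden Markov models [1, 14]. In our setting, the ties supply the matrix to be diagonalized.

*Proof.* (a) For $i,j\in E$, $\mathbf s,\mathbf t\in T_k^d$ and $\mathbf u\in T_2^d$, define

$$
\begin{aligned}
B(\mathbf s,i)&:=\mathbb P(\Psi(X_1,\dots,X_k)=\mathbf s,\ X_k=i),\\
C(i,\mathbf t)&:=\mathbb P(\Psi(X_1,\dots,X_k)=\mathbf t\mid X_1=i),\\
P_{\mathbf u}(i,j)&:=P(i,j)\,1_{\{\Psi(i,j)=\mathbf u\}}.
\end{aligned}
$$

We first show that $B$ and $C$ have rank $|E|$ for almost every $P$. Their entries are rational functions on $\mathcal P$, so one example suffices.

Write $m=qk+r$ with $0\le r<k$, and note that $q\le(k-1)!$. Split $\{1,\dots,m\}$ into $q$ intervals of length $k$ and one of length $r$. Let the permutation $\sigma$ act on the long intervals as translates of $q$ different $k$-cycles of $\{1,\dots,k\}$, and on the short interval as an $r$-cycle.

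The pattern of $(i,\sigma i,\dots,\sigma^{k-1}i)$ determines $i$. Indeed, it has ties exactly if $i$ is in the short interval, and otherwise it reveals the cycle and hence the interval. Its first entry is the position of $i$ within the interval. The pattern then also determines the last point $\sigma^{k-1}i$.

Let $\sigma$ act on each coordinate of $E$, and put

$$
P^{\varepsilon}(i,j)=(1-\varepsilon)1_{\{j=\sigma i\}}+\varepsilon/|E|.
$$

The uniform distribution is stationary for every $\varepsilon\in[0,1]$. With this initial distribution, $B$ and $C$ have rank $|E|$ at $\varepsilon=0$, by the previous paragraph. By continuity, they also have rank $|E|$ for small $\varepsilon>0$.

Now fix $P\in\mathcal P$ such that $B$ and $C$ have rank $|E|$ and the diagonal entries of $P$ are distinct. Almost every $P$ has these properties. By the Markov property,

$$
\begin{aligned}
(BC)(\mathbf s,\mathbf t)&=\mathbb P\big(\Psi(X_1,\dots,X_k)=\mathbf s,\ \Psi(X_k,\dots,X_{2k-1})=\mathbf t\big),\\
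(BP_{\mathbf u}C)(\mathbf s,\mathbf t)&=\mathbb P\big(\Psi(X_1,\dots,X_k)=\mathbf s,\ \Psi(X_k,X_{k+1})=\mathbf u,\ \Psi(X_{k+1},\dots,X_{2k})=\mathbf t\big).
\end{aligned}
$$

These matrices are determined by the pattern distribution of length $2k$.

Consider a second chain with the same pattern distribution, and mark its matrices by primes. Since $B'C'=BC$ has rank $|E|$, there is an invertible real matrix $S$ with $B'=BS$ and $C'=S^{-1}C$. It follows that $P'_{\mathbf u}=S^{-1}P_{\mathbf u}S$ for every $\mathbf u$.

Take for $\mathbf u$ the pattern with a tie in every component. Then $P_{\mathbf u}$ and $P'_{\mathbf u}$ are diagonal, and $P_{\mathbf u}$ has distinct diagonal entries. Hence there is a permutation $\tau$ of $E$ such that column $i$ of $S$ has a single non-zero entry $\gamma_i$, in row $\tau i$. For all $\mathbf u$ we get

$$
P'_{\mathbf u}(i,j)=\gamma_i^{-1}P_{\mathbf u}(\tau i,\tau j)\,\gamma_j.
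$$

For $\mathbf u=\Psi(\tau i,\tau j)$ the right-hand side is non-zero. Thus $\Psi(i,j)=\Psi(\tau i,\tau j)$ for all $i,j$. The number of states $j$ with $j^a<i^a$ is $(i^a-1)m^{d-1}$, and it is unchanged when $i$ is replaced by $\tau i$. So $\tau$ is the identity.

Summing over $\mathbf u$ and $j$ now gives $P\gamma=\gamma$. Since $P$ is positive, $\gamma$ is constant, and hence $P'=P$.

(b) A pattern can be specified by a sorting permutation together with a choice of "$<$" or "$=$" between successive values. Hence $|T_n|\le2^{n-1}n!\le m^2/2$, and

$$
|T_n|^d-1<m^{2d}/2\le m^d(m^d-1)=\dim\mathcal P.
$$

Lemma 2.2 proves (b). The asymptotic statement follows from (a), (b) and Stirling's formula. ∎

**Remark 3.7.** We have $D_{14}=2537$ and $7!=5040$. For $2538\le m\le5040$, patterns of length 14 therefore identify almost every Markov chain, but almost no i.i.d. sequence, even if independence is known in advance. There is no contradiction, since the i.i.d. sequences form a null set in $\mathcal P$. Independence makes the observations exchangeable, which reduces the $|T_n|$ pattern probabilities to at most $2^{n-1}$ different numbers.

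## 4. Application: Pattern Lengths for Flood Classes

The data in [20] take six values, namely five flood classes and the absence of a flood. The temporal analysis there uses the lengths $n=4$ and $n=6$.

Consider first a single gauge with independent flood events. We have $D_3=4$ and $D_4=7$. By Theorem 3.2, length three identifies almost no distribution on the six classes. Length four identifies almost every one, although no such window contains more than four classes. With a seventh class, length four would fail on an open set, and with an eighth it would fail almost everywhere. By Corollary 3.5, the same holds under DAR(1) dependence of unknown strength.

Now suppose that the classes at $d$ gauges jointly form a stationary Markov chain. Since $3!=6$, Theorem 3.6 shows that the joint temporal patterns of length six identify almost every such chain, for every $d$. They then determine the ordinal pattern coefficients and total scores of [20] at all lengths. They also determine the distribution of the spatial patterns, although a temporal pattern never compares the class at one gauge with the class at another.

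These statements concern exact distributions. They do not imply that the inversion is accurate for a sample of a few hundred flood events.

## 5. Summary and Conclusions

Generalized ordinal patterns of logarithmic length typically determine the whole distribution of a categorical time series in the models considered here. For independent observations, length $n\geq3$ resolves up to $D_n-1$ categories and no more. Algebraically, the quasisymmetric polynomials of degree at most $n$ generate all rational functions in $m$ variables if and only if $m<D_n$. For Markov chains, the required length is smaller by a factor of order $\log\log m$.

Three questions remain open. For $m=D_n$, we have not decided whether a set of positive measure is still identified. For Markov chains, we have found the threshold only asymptotically. Finally, it would be useful to know how the asymptotic variance in Corollary 3.4 grows as $m$ approaches $D_n$.
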